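# The Depth of Neighbors of the Origin for m by n Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ be one of Scarf's neighbors of the origin for a matrix $A$, and suppose $Ax$ has no zero entry. Shallcross proved that if $A$ is four by three, then $x$ lies on the boundary of the convex hull of the integer points sharing its sign pattern. We measure the failure of this property by the *depth* of $x$, the factor by which the hull can be dilated and still contain $x$.

For $m$ by $n$ matrices with $m\ge4$ and $m>n\ge2$, we show that the supremum of these depths is exactly $\min\{n-1,\ m/2-1\}$. The boundary property therefore fails at every such size with $m\ge5$ and $n\ge3$. When $Ax$ has $p\ge2$ entries of one sign and $q>p$ of the other, the supremum over all dimensions falls short of $p$ by an amount doubly exponentially small in $q-p$.

## 1 Introduction

A solution of an integer program can be certified as optimal by checking that no step from a fixed list improves it. The list may be enormous, so one would like to know where in space its members are to be found.

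Scarf [1981] attaches such a list, the neighbors of the origin, to the $m$ by $n$ matrix $A$ made of the constraint rows and the objective row. For $A$ in general position it is the smallest symmetric list that serves for every right-hand side. In [Scarf 1985] he places the neighbors of a four by three matrix in general position on three parallel planes.

Shallcross [1989] locates them in another way. He cuts space into open cones according to the signs of $Ax$, and takes the convex hull of the integer points in each cone. In the four by three case no neighbor is interior to its hull, and his polyhedral description of the neighbors rests on this fact. German [2006] proves a boundary theorem of the same kind for the relative minima of almost all three-dimensional lattices. For larger matrices of fixed size, Barvinok and Woods [2003] encode the neighbors by a short generating function, but this does not place them relative to the hulls.

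Give a point depth $t$ if it lies on the boundary of $t$ times its hull, so that Shallcross's neighbors have depth one. The best general bound we know of comes from the theory of Hilbert bases. The work of Ewald and Wessels [1991] and of Liu, Trotter and Ziegler [1993] gives depth at most $n-1$, and Henk and Weismantel [1996] refine this by a term depending on a determinant. For Hilbert bases the constant $n-1$ cannot be lowered.

This paper shows that for neighbors in the open cones, with $m\ge4$ and $m>n\ge2$, the exact constant is $\min\{n-1,\ m/2-1\}$. For $n+1$ by $n$ matrices this is $(n-1)/2$, half of the earlier bound. It equals one in Shallcross's case, and $3/2$ for five by three and five by four matrices. The examples are integer matrices and survive small perturbations, so an assumption of general position would not improve the constant.

We also ask what happens when only $p\ge2$ of the entries of $Ax$ have the less frequent sign. The depth is then below $p$. We construct neighbors whose shortfall is doubly exponentially small in the difference between the numbers of entries of the two signs, and prove that this rate is correct whatever the value of $p$.

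## 2 Generalities

Let $A$ be a real $m$ by $n$ matrix with rows $a^h$. We make the usual assumption that $A$ has rank $n$ and that $\pi A=0$ for some positive $\pi$. Equivalently, $Ay\le0$ only for $y=0$. Throughout, $x$ is an integer point for which $Ax$ has no zero entry. Its *body* is the set of $y$ satisfying

$$a^hy\le\max\{0,a^hx\},\qquad h=1,\dots,m. \tag{1}$$

**Define:** The point $x$ is a *neighbor* if no integer point satisfies all of (1) strictly. It is a *strict neighbor* if $0$ and $x$ are the only integer points of its body.

A strict neighbor is a neighbor, because $Ax$ has entries of both signs. For any point $y$ write

$$y(h)=a^hy/a^hx.$$

Let $K$ be the open cone of points with $y(h)>0$ for all $h$, and let $KI$ be the convex hull of the integer points of $K$.

**Define:** The *depth* of $x$ is $\sup\{t: x\in t\,KI\}$.

Thus the depth is the supremum of $\sum\lambda_r$ over all representations $x=\sum\lambda_r r$ by integer points $r$ of $K$ with $\lambda_r\ge0$. It is at least one.

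**Proposition 1** *The point $x$ is interior to $KI$ if and only if its depth exceeds one.*

**Proof:** If $x$ is interior, then $x/t\in KI$ for some $t>1$. Conversely, suppose $x/t\in KI$ with $t>1$. For a large integer $k$, the points obtained from $kx$ by adding or subtracting a unit vector all lie in $K$, so $kx$ is interior to $KI$. Since $x$ lies strictly between $x/t$ and $kx$, it is interior too. □

**Proposition 2** *Let $x$ be a strict neighbor of depth greater than $t$ for an integer $m$ by $n$ matrix $A$. Then it remains so for all real matrices near $A$. There are also integer matrices with such a neighbor of size $m+1$ by $n$ and, if $n\le m-2$, of size $m$ by $n+1$.*

**Proof:** We have $\max_h a^hy\ge\rho|y|$ for some $\rho>0$, so the bodies of $x$ for all matrices near $A$ lie in one ball. Each integer point of this ball other than $0$ and $x$ violates (1), and still does after a small perturbation. The finitely many points in a representation of $x$ stay in the open cone.

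To add a row, repeat one. To add a column, take $\pi$ rational, and choose an integer vector $w$ outside the column space of $A$ with $\pi w=0$. The set $\{v:\pi v=0,\ v\le\max(0,Ax)\}$ is bounded. For a large integer $L$ it therefore contains no vector $Ay+kLw$ with $k$ a nonzero integer. Append the column $Lw$. Then $(x,0)$ is a strict neighbor, and every representation of $x$ gives one of $(x,0)$. □

For upper bounds we need a representation that attains the depth.

**Lemma 3** *A neighbor $x$ of depth greater than $t$ for a real matrix is also one for an integer matrix of the same size, with the same signs in $Ax$. If $A$ is integer and $x$ has depth $D$, there are a vector $c$, a set $R$ of at most $n$ integer points of $K$, and weights $\lambda_r>0$ with*

$$x=\sum_{r\in R}\lambda_r r,\qquad cx=\sum_{r\in R}\lambda_r=D,\qquad cr=1\ \ (r\in R),\qquad cy\ge1\ \ (y\in KI). \tag{2}$$

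**Proof:** As before, the bodies for matrices near $A$ lie in one ball. That $x$ is a neighbor, and that a given representation is valid, then depend only on the signs of $a^hy$ for finitely many integer $y$. The matrices with these signs form a relatively open subset of a rational subspace. We may choose a rational one near $A$ and clear denominators.

For integer $A$, the set $KI$ is the integer hull of a rational polyhedron $\{y:\pm a^hy\ge1\}$. It is therefore a polyhedron [Schrijver 1986], and it omits the origin. So $x/D\in KI$, and some inequality valid for $KI$ is tight at $x/D$ and violated by the smaller multiples of $x$. Scale it to read $cy\ge1$. Carathéodory's theorem in the hyperplane $cy=1$ supplies $R$. □

Whenever we prove an upper bound, $x$ will be a neighbor for an integer matrix, with the data (2). Let $I$ index the $p$ positive entries of $Ax$, and $J$ the $q$ negative entries. An integer point $y$ cannot have $y(i)<1$ on $I$ and $y(j)>0$ on $J$. Replacing $y$ by $x-y$, we see that it cannot have $y(i)>0$ on $I$ and $y(j)<1$ on $J$ either. In particular $-x$ is a neighbor of the same depth, and we may assume $p\le q$.

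For a multiset $T$ of points of $R$, put $T(h)=\sum_{r\in T}r(h)$. Let $k$ be a positive integer. Applying the preceding remark and (2) to the integer point $\sum_{r\in T}r-kx$ gives two rules:

$$T(i)>k\text{ for all }i\in I\quad\Rightarrow\quad T(j)\ge k+1\text{ for some }j\in J, \tag{3}$$

$$T(h)>k\text{ for all }h\quad\Rightarrow\quad |T|\ge kD+1. \tag{4}$$

The same remark lets us choose for each $r\in R$ indices $i_r\in I$ and $j_r\in J$ with $r(i_r)\ge1$ and $r(j_r)\ge1$. We say that $r$ belongs to *class* $i_r$ and *ends* at $j_r$, and we regard $R$ as the edge set of a bipartite multigraph. Every $r(h)$ is positive. Hence if $p\ge2$, any multiset with $k$ points in each class satisfies the hypothesis of (3).

Since $\sum\lambda_r r(h)=1$, the weights at each vertex of the graph total at most one. Thus

$$D\le p. \tag{5}$$

The bipartite matching polytope is integral, so $\lambda$ is a convex combination of matchings. Their average size is $D$. We call a matching *full* if it has $p$ points.

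## 3 The five by three case

One extra row is enough to put exponentially many neighbors inside a hull, no two at the same depth. Let $N\ge2$ be even, and define linear forms on $\mathbf R^3$ by

$$f_1=2y_1-y_3,\qquad f_2=2Ny_2-f_1,\qquad f_3=Ny_3-f_1,\qquad e=f_1+f_2+f_3.$$

Let $A_N$ be the integer matrix, of bit size $O(\log N)$, whose five rows are

$$4N(2f_1+f_3)+e,\qquad 4Nf_2+e,\qquad -(4Nf_l+e)\quad(l=1,2,3).$$

**Theorem 4** *For $k=1,\dots,N/2$, the point $(k,1,1)$ is a strict neighbor for $A_N$ of depth exactly $\frac32-\frac{2k-1}{2N}$. All these points are interior to the same hull.*

**Proof:** Put $x=(k,1,1)$ and $z=2k-1$. At $x$ the forms $f_l$ have the positive values $z$, $2N-z$ and $N-z$. Let $y$ be an integer point of the body, and put $\eta=e(y)/(4N)$. Then

$$f_l+\eta\ge0\quad(l=1,2,3),\qquad 2f_1+f_3+\eta<N+z+1,\qquad f_2+\eta<2N-z+1.$$

Adding the first three inequalities gives $e\ge0$. Adding the last two then gives $e<3N+2\le4N$. So $0\le\eta<1$, and by integrality

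$$f_l\ge0,\qquad 2f_1+f_3\le N+z,\qquad f_2\le2N-z.$$

Since $f_1+f_3=Ny_3$, the coordinate $y_3$ is zero or one. If it is zero, then $f_1=f_3=0$ and $0\le2Ny_2<2N$, so $y=0$. If it is one, then $f_1$ is odd and at most $z$. The sum $f_1+f_2=2Ny_2$ is then positive and at most $2N$, which forces $y=x$.

A rational polyhedron with exactly two integer points is bounded. Hence $A_N$ satisfies our standing assumption, and $x$ is a strict neighbor.

At the points $(N+1,1,2)$, $(0,1,0)$ and $(1,0,2)$, the vector $(f_1,f_2,f_3)$ runs through $2N$ times the three unit vectors. These points lie in $K$, and they represent $x$ with total weight $e(x)/(2N)=(3N-z)/(2N)$.

No representation does better, because $e\ge2N$ at every integer point of $K$. Indeed $e>0$ on $K$, and if $e<2N$, integrality again gives $f_l\ge0$. Then $f_1+f_2=2Ny_2$ forces $f_1=f_2=0$. So $y_3$ is even and $e=Ny_3$ is a multiple of $2N$, a contradiction. Proposition 1 gives the last assertion. □

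## 4 The m by n case

**Theorem 5** *Let $m\ge4$ and $m>n\ge2$. Over all $m$ by $n$ matrices $A$, and all neighbors $x$ with no zero entry in $Ax$, the supremum of the depth is*

$$\min\{n-1,\ m/2-1\}.$$

*It is approached by strict neighbors of integer matrices.*

We use four lemmas. The first gives the examples, in a generality that will be needed again in Section 5. Let $s_1=2$, $s_{k+1}=1+s_1\cdots s_k$ be Sylvester's sequence, and put

$$\gamma_d=1-\sum_{k=1}^d\frac1{s_k}=\frac1{s_{d+1}-1}.$$

Thus $\gamma_0,\gamma_1,\gamma_2,\gamma_3$ are $1,\frac12,\frac16,\frac1{42}$. The use of this sequence follows the lattice simplices of Zaks, Perles and Wills [1982]. For $d=0$ the construction is essentially the known extremal example for Hilbert bases, with each row accompanied by its negative.

**Lemma 6** *Let $p\ge2$, $d\ge0$, $q=p+d$, and let $N>p/\gamma_d$ be an integer. Some integer $p+q$ by $q$ matrix has a strict neighbor $x$, with $p$ positive and $q$ negative entries in $Ax$, of depth at least $(p-\gamma_d)/(1+p/N)$.*

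**Proof:** Write the points of $\mathbf R^q$ as $y=(M,u_1,\dots,u_d,v_2,\dots,v_p)$, and put $S=\sum u_k+\sum v_i$. Take the following $p$ forms $F$ and $q$ forms $G$:

$$\begin{aligned}F&:\quad M-\textstyle\sum_k u_k,\qquad M-v_i\ \ (2\le i\le p);\\ G&:\quad M,\qquad M-s_ku_k\ \ (1\le k\le d),\qquad M-v_i\ \ (2\le i\le p).\end{aligned}$$

The rows of $A$ are the forms $NF-S$ and $-(NG-S)$, and $x=(1,0,\dots,0)$. Every $F$ and $G$ equals one at $x$, so the numbers $y(h)$ are the values of $F-S/N$ and $G-S/N$.

Suppose a point has every $F\le b$ and every $G\ge0$. Then $M-b\le\sum u_k\le(1-\gamma_d)M$ and $M-b\le v_i\le M$, whence

$$0\le M\le b/\gamma_d,\qquad p(M-b)\le S\le pM. \tag{6}$$

If $b=0$, then $M=S=0$ and all $u_k,v_i\le0$, so the point is the origin.

Now let $y$ be an integer point of the body, so that every $F\le1+S/N$ and every $G\ge S/N$. The point $y'=y-\lceil S/N\rceil x$ has the same value of $S$, and has every $G\ge0$. If $S/N$ were not an integer, $y'$ would have every $F\le0$. This would give $y'=0$ and $S=0$, a contradiction.

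So $S/N$ is an integer, and $y'$ satisfies (6) with $b=1$. Then $|S|<N$, so that $S=0$, $y'=y$, and $M$ is zero or one. If $M=0$, all $u_k,v_i\le0$, and $y=0$. If $M=1$, the integers $u_k$ are nonpositive with nonnegative sum, and the $v_i$ are nonnegative, so $y=x$. As in Theorem 4, the body is bounded and $x$ is a strict neighbor.

The negatives of the unit vectors for the coordinates $u_k$ and $v_i$ have all $F,G\ge0$ and $S=-1$, so they lie in $K$. Let $w$ be their combination with weights $1/s_k$ and $1$ respectively. The total weight is $p-\gamma_d$. Every $F$ and $G$ is at most one at $w$, so $w(h)<1+p/N$ for all $h$. Hence $x-w/(1+p/N)$ is a rational point of $K$, and thus a positive multiple of an integer point of $K$. This gives the required representation. □

We turn to the upper bound. The first part of the next lemma is the Hilbert basis argument of Liu, Trotter and Ziegler. The second extends the covering argument in Shallcross's Lemma 7.

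**Lemma 7** *If $n\ge2$, then $D\le n-1$. If $p=q\ge2$, then $D\le p-1$.*

**Proof:** If $R$ has one point, then $D\le1$. Otherwise each $\lambda_r<1$, since the other points contribute positively at the index $i_r$. So $R(h)>1$ for all $h$, and (4) gives $n\ge D+1$.

If $p=q\ge2$ and $D>p-1$, there is a full matching $T$. It has $T(h)>1$ for all $h$, and (4) gives the contradiction $p\ge D+1$. □

When $q=p+1$, a full matching leaves an index uncovered. We shall look instead for $2p$ points to which (4) applies with $k=2$. They are found with prices like those in the assignment game of Shapley and Shubik [1971].

For $j\in J$ define the *excess* $u_r(j)$ to be $r(j)-1$ if $j=j_r$, and $r(j)$ otherwise. It is nonnegative. For prices $z$ on $I\cup J$, write $zu_r=\sum_{j\in J}z_ju_r(j)$.

**Lemma 8** *There are prices $z\ge0$ satisfying*

$$z_{i_r}+z_{j_r}+zu_r\ge1\qquad(r\in R) \tag{7}$$

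*with the following properties, where a point is called tight if it gives equality in (7).*

*(a) Some matching of tight points covers every index of positive price.*

*(b) For each nonempty set $X$ of classes of positive price, the tight points in these classes have more than $|X|$ different ends.*

**Proof:** Put $\theta=1/(2p)$. Given $\hat z\in[0,1]^m$, minimize $(1+\theta)\sum_Iz_i+\sum_Jz_j$ over $z\in[0,1]^m$ subject to $z_{i_r}+z_{j_r}+\hat zu_r\ge1$ for all $r$. The vector of ones satisfies these last constraints strictly, so the feasible set varies continuously with $\hat z$. The sets of minimizers are therefore nonempty and convex, and have a closed graph. Kakutani's theorem gives a minimizer $z=\hat z$. Hold $\hat z$ fixed from now on.

Let $X$ be as in (b), and let $Y$ be the set of ends of its tight points. The prices on $Y$ are below one. Lowering the prices on $X$ and raising those on $Y$ by the same small amount preserves feasibility. So $|Y|\ge(1+\theta)|X|$, which proves (b).

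In the same way, if $Y\subseteq J$ has positive prices and $X$ is the set of classes of the tight points ending in $Y$, then $(1+\theta)|X|\ge|Y|$. Since $\theta|X|<1$, we get $|X|\ge|Y|$. By Hall's theorem, one matching of tight points covers the positively priced indices of $I$, and another covers those of $J$. By the theorem of Mendelsohn and Dulmage [1958], a single matching covers both. □

**Lemma 9** *If $p\ge2$ and $q=p+1$, then $D\le p-\frac12$.*

**Proof:** Suppose $D>p-\frac12$. Take the prices of Lemma 8, and let $V$ be their sum. Note that $z_{j_r}+zu_r=\sum_Jz_jr(j)$. Summing (7) with the weights $\lambda_r$ therefore gives $V\ge D$. Summing the equalities over the matching in (a) shows that it has at least $V$ points, so it is full. It misses one index $j_0\in J$, and $z_{j_0}=0$. For $j\ne j_0$, let $t_j$ be its point ending at $j$.

Draw an arc from $k$ to $j$ when some tight point in the class of $t_j$ ends at $k$. Let $W$ be the set of indices reachable from $j_0$, and put $U=\sum_{j\notin W}u_{t_j}$. We claim that

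$$z_l+zU\ge1\qquad(l\in J\setminus W). \tag{8}$$

Let $Y$ be the set of indices from which $l$ is reachable, including $l$. It is disjoint from $W$. The tight points in the $|Y|$ classes of the $t_j$, $j\in Y$, all end in $Y$. By (b), one of these classes has price zero, so $z_j+zu_{t_j}=1$ for some $j\in Y$. Along any arc from $k$ to $k'$, comparison of the two tight points gives $z_{k'}+zu_{t_{k'}}\ge z_k$. Following a simple path from $j$ to $l$ proves (8).

Choose a tree of arcs that spans $W$ and is directed away from $j_0$. Each edge carries two tight points of one class, one ending at each endpoint. Different edges use different classes, and the remaining classes are those of the $t_j$ with $j\notin W$.

For $v\in W$, form a full matching $T_v$ by taking these $t_j$ and, on each edge, the point whose end is farther from $v$. This matching misses $v$. By (3) there is an index $f(v)\in J$ with $T_v(f(v))\ge2$. We have $f(v)\ne v$, since otherwise (4) would give $D\le p-1$. So the points of $T_v$ have total excess at least one at $f(v)$.

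For a subtree $S$, let the multiset $B_S$ consist of both points on each edge of $S$, two copies of the point whose end is farther from $S$ on each other edge, and two copies of each $t_j$ with $j\notin W$. It has two tight points in every class. The number $b_j$ of its points ending at $j$ is the degree of $j$ in $S$ if $j\in S$, and is two otherwise. For each $v\in S$, the multiset contains $T_v$ together with a further copy of the $t_j$, $j\notin W$. Hence

$$B_S(j)\ge b_j+U(j)\quad(j\in J),\qquad B_S(j)\ge b_j+U(j)+1\quad(j\in f(S)). \tag{9}$$

Consider the sequence $j_0,f(j_0),f(f(j_0)),\dots$. Suppose first that it leaves $W$, at an index $l$. Let $S$ be the smallest subtree containing the earlier terms. Every leaf of $S$ other than $j_0$ lies in $f(S)$. By (9), $B_S(j)\ge2+U(j)$ for all $j\ne j_0$, and $B_S(l)\ge3+U(l)$. Summing the equalities (7) over $B_S$, and using $z_{j_0}=0$ and (8), we obtain

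$$2p\ge2V+zU+z_l\ge2D+1,$$

contrary to our supposition.

The sequence therefore stays in $W$, and enters a cycle of length at least two. Let $S$ be the smallest subtree containing the cycle. Each leaf $j$ is $f(v)$ for some $v\in S$, so $B_S(j)>T_v(j)\ge2$. At every other index of $I\cup J$, two members of $B_S$ contribute at least one each, and the other $2p-2$ contribute positively. So $B_S(h)>2$ for all $h$, and (4) again gives $2p\ge2D+1$. □

We can now prove Theorem 5. Lemma 7 gives $D\le n-1$. If $q\ge p+2$, then (5) gives $D\le p\le m/2-1$. Otherwise $p\ge2$, because $m\ge4$, and the bound $m/2-1$ is Lemma 7 or Lemma 9. By Lemma 3 these bounds hold for real matrices as well.

For the examples, write $m'=\min\{m,2n\}=2p+d$ with $d$ equal to zero or one. Lemma 6 gives $m'$ by $\lceil m'/2\rceil$ matrices with depths approaching $p-\gamma_d=m'/2-1$. Since $\lceil m'/2\rceil\le n<m'$, Proposition 2 lets us add columns, and then rows, until the size is $m$ by $n$. □

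## 5 The unbalanced case

Let $D(p,q)$ be the supremum of the depth of a neighbor for which $Ax$ consists of $p$ positive and $q$ negative entries, the number of columns being unrestricted. For $p\ge2$ we have shown that $D(p,p)=p-1$ and $D(p,p+1)=p-\frac12$. We now determine how quickly the bound (5) is approached as $q$ grows.

**Theorem 10** *For all $p\ge2$ and $d\ge1$,*

$$2^{-2^{4d+4}}\ \le\ p-D(p,p+d)\ \le\ \gamma_d\ \le\ 2^{-2^{d-1}}.$$

The middle inequality is Lemma 6, and the last follows from $\gamma_1=\frac12$ and $\gamma_{d+1}\le\gamma_d^2$. For the first, we keep the notation of Section 2, with $q=p+d$ and $\delta=p-D$. If $\delta$ is too small, three lemmas will produce a multiset violating (3).

Consider weights $\mu_r\ge0$ that total one in each class. Call $\ell_j=\sum\mu_rr(j)$ the *load* at $j\in J$, and put $o_j=\max\{0,\ell_j-1\}$ and $\omega=\sum_Jo_j$. Points of weight zero are ignored. A class is *large* if it has three or more points, and *small* otherwise.

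**Lemma 11** *If $\delta<1/(6d+6)$, there are such weights with $\omega\le2(d+1)\delta$ for which:*

*(a) there are at most $d$ large classes, containing at most $3d$ points in all;*

*(b) some matching consists of one point of weight at least $\frac13$ from each small class.*

**Proof:** Write $\lambda$ as a convex combination of matchings $T$ with coefficients $\alpha_T$. Then $\sum\alpha_T(p-|T|)=\delta$, so the full matchings have total coefficient $\alpha\ge1-\delta\ge\frac12$. Let $b_j$ be the total coefficient of the matchings that are not full and miss $j$. For such matchings $q-|T|\le(d+1)(p-|T|)$, so $\sum b_j\le(d+1)\delta$. The weighted average of the full matchings has loads satisfying $\alpha\ell_j\le1-(1-\alpha-b_j)$. It thus has $o_j\le b_j/\alpha$, and

$$\omega\le2(d+1)\delta<\tfrac13.$$

Now minimize $\sum o_j$ in nonnegative variables $\mu_r,o_j,o'_j$, subject to the $p$ class equations and the $q$ equations $\ell_j-o_j+o'_j=1$. A basic optimal solution has at most $2p+d$ nonzero variables. If a class has a single point, then $o_j>0$ at its end, because the other classes contribute positively. No two such points share an end, since $\omega<1$. So if class $i$ has $k_i$ points, $\sum_i\max\{k_i,2\}\le2p+d$. This gives (a).

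If (b) fails, take a minimal set $X$ of small classes violating Hall's condition for the points of weight at least $\frac13$. These points have $|X|-1$ ends and form a connected graph, so there are at least $2|X|-2$ of them. All but at most two classes of $X$ therefore have their entire weight on these points, and each exception has at least $\frac23$. The total load on the $|X|-1$ ends is at least $|X|-\frac23$, contradicting $\omega<\frac13$. □

The large classes are rounded by a form of the approximation argument of Hensley [1983] and of Lagarias and Ziegler [1991].

**Lemma 12** *Let $\mu_1\ge\dots\ge\mu_k>0$ be divided into groups, each with sum one, and let $C\ge\max\{k,2\}$. There are an integer $Q$ with $1\le Q\le C^{2^{k+1}-2}$, and integers $P_s$ with $0\le P_s\le(Q+1/C)\mu_s$, whose sum over each group is $Q$.*

**Proof:** Put $E_0=1$ and $E_t=\prod_{s\le t}(C/\mu_s)$. Let $t\ge0$ be the first index with $\mu_{t+1}<1/(CE_t)$, or $t=k$ if there is none. For $s\le t$ we have $C^2E_s\le(C^2E_{s-1})^2$, so $E_t\le C^{2^{k+1}-2}$.

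Minkowski's theorem on linear forms gives integers $Q$ and $P_s$ with $1\le Q\le E_t$ and $|Q\mu_s-P_s|<\mu_s/C$ for $s\le t$. Put $P_s=0$ for $s>t$. Then $|Q\mu_s-P_s|<1/C$ for every $s$. Each group sum differs from $Q$ by less than one, and so equals $Q$. □

There may be arbitrarily many small classes, so they must be rounded without simultaneous approximation. Set

$$C=2\,(2d+1)!,\qquad H=C^{2^{3d+1}-1}.$$

**Lemma 13** *The weights of Lemma 11 satisfy $\omega\ge2^{-11}H^{-4}$.*

**Proof:** Suppose not. We shall find an integer $L\ge2$ and integers $n_r\ge0$, totaling $L-1$ in each class, with

$$\sum_rn_rr(j)<L\qquad(j\in J). \tag{10}$$

This contradicts (3).

In each small class, call the matched point the *head*, and the other point, if any, the *tail*. Let $\beta\le\frac23$ denote the weight of the tail, with $\beta=0$ if there is none. Call an index of $J$ *free* if no head ends there. At most $2d$ indices are free.

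Apply Lemma 12 to the large classes, taking $Q=1$ if there are none. Our candidates for $L$ are the numbers $1+k(2d)!\,Q$ for $k=1,\dots,2d+1$. They are at most $H$. They are pairwise coprime, since a prime dividing two of them would divide $(2d)!\,Q$.

Call a small class *bad* for $L$ if $\|L\beta\|<\beta/(4H)$, where $\|\cdot\|$ is the distance to the nearest integer. No class is bad for two candidates $L$ and $L'$. Otherwise, writing $1=aL+bL'$ with integers $|a|,|b|\le H$, we would get $\|\beta\|<\beta/2$, which is impossible for $\beta\le\frac23$. Thus for each free $j$ there is at most one candidate whose bad classes supply more than half of $\ell_j$. Fix a candidate $L$ for which this happens at no free index.

For $0\le\tau\le2^{-8}H^{-2}$, let $\xi$ be the fractional part of $(L+\tau)\beta$ in a small class. We want

$$1-\xi>2Ho_j \tag{11}$$

in every small class, where $j$ is the end of its head. If (11) ever fails for a class, then $\xi>\frac12$, and so $\beta>1/(4H)$. As $\tau$ varies, $(L+\tau)\beta$ sweeps an interval of length less than one. The values of $\tau$ at which this class fails therefore have measure at most $2Ho_j/\beta\le8H^2o_j$. The heads have distinct ends and $8H^2\omega<2^{-8}H^{-2}$, so some $\tau$ satisfies (11) in all small classes. Fix it.

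In a large class put $n_r=(L-1)P_r/Q$. In a small class give the tail $\lfloor(L+\tau)\beta\rfloor$, which is at most $L-1$, and give the head the rest of $L-1$. Let $g_r=(L+\tau)\mu_r-n_r$. Then $g_r=\xi$ for a tail, and $g_r=1+\tau-\xi$ for a head. In a large class $g_r\ge\mu_r/2$, because $(L-1)/Q\le C/2$. All the $g_r$ are thus nonnegative, and

$$\sum_rn_rr(j)=(L+\tau)\ell_j-\sum_rg_rr(j)\le L+\tau+2Ho_j-\sum_rg_rr(j). \tag{12}$$

If a head ends at $j$, its term in the last sum exceeds $\tau+2Ho_j$ by (11), and (10) follows. If $\ell_j\le\frac12$, then (10) follows from the equality in (12).

There remains a free $j$ with $\ell_j>\frac12$. In a small class that is not bad, $\|(L+\tau)\beta\|\ge\beta/(8H)$. Both $\xi$ and $1-\xi$ are then at least $\beta/(8H)$, and moreover $1-\xi\ge\frac12$ when $\beta\le1/(4H)$. Hence every point outside the bad classes has $g_r\ge\mu_r/(32H^2)$. These points supply a load of more than $\frac14$ at $j$, so

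$$\sum_rg_rr(j)>2^{-7}H^{-2}>\tau+2Ho_j.$$

By (12), inequality (10) holds here as well. □

By Lemmas 11 and 13, either $\delta\ge1/(6d+6)$ or $\delta\ge2^{-12}H^{-4}/(d+1)$. The second bound is the smaller, so it always holds. Since $2^{12}(d+1)\le C^4$ and $C\le2^{2^{d+1}}$, we obtain

$$\delta\ge C^{-2^{3d+3}}\ge2^{-2^{4d+4}}.$$

With Lemma 3, this proves Theorem 10. □

## 6 Conclusion

For $m\ge4$ and $m>n\ge2$, the neighbors in an open cone lie between the boundary of $KI$ and the boundary of its dilation by $\min\{n-1,\ m/2-1\}$. No smaller factor serves for all matrices of that size. In this range, Shallcross's boundary property holds for every matrix exactly when $m=4$ or $n=2$. Even with only two positive constraints, as in his cones, the depth can approach $3/2$ with three negative constraints, and it tends to two as more are added.

We have not found the exact value of $D(p,q)$ for $q\ge p+2$, and Lemma 6 is not always best there. To see this, take the lattice generated by $\mathbf Z^4$ and $x=(3,4,5,12)/13$. (The triple $(3,4,5)/13$ is borrowed from the work of Liu and Xiao [2021] on quotient singularities.) Use the rows $y_1+y_2+y_3$, $y_4$, and $-y_1,\dots,-y_4$. For $k=2,\dots,12$, the residues of $3k$, $4k$ and $5k$ modulo $13$ have sum at least $15$, so $x$ is a strict neighbor. Add a small positive multiple of $y_1+\dots+y_4$ to the first two rows and subtract it from the others. Then $x$ remains a strict neighbor and the unit vectors enter $K$, so that $D(2,4)\ge24/13>2-\gamma_2$.
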